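# Sharp regularity of port-Hamiltonian representations of nonlinear passive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian structure is widely used to make identified models passive by construction. However, it has been unclear which passive systems admit this structure with regular coefficients, because the known general formulas are singular at the critical points of the energy. In this paper, we study smooth input-affine systems without feedthrough that have a smooth storage function with nondegenerate critical points. Our main result is that every such system is port-Hamiltonian with structure matrices of class $C^{2,1}$, and that this regularity is optimal: there is a polynomial system with ten states and quadratic storage that has no representation of class $C^3$. With at most two states, a smooth representation always exists. We also determine the cost of insisting on smoother models. For every integer $s\ge4$, models whose structure matrices have $C^s$ norm at most $M$ approximate every such system on compact sets with error $O(M^{-(s+2)/(s-3)})$, and this exponent cannot be improved in general.

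## I. Introduction

Every port-Hamiltonian system satisfies a dissipation inequality with its Hamiltonian as storage function. For linear systems with a positive definite quadratic storage function, the converse is classical [1], [2]. This converse is what justifies the use of port-Hamiltonian models as a parameterization of passive dynamics. The same parameterization is now common in nonlinear identification, where the structure matrices are modeled by neural networks [3] or, in the work of Shali and van Waarde [4], by kernels. Such models are typically very smooth. It is therefore important to know whether a smooth passive system has smooth structure matrices.

The nonlinear converse has been studied by several authors. Away from the critical points of the storage function, explicit representations are given in [5]–[7], but they involve division by the squared norm of its gradient. Near a nondegenerate critical point, McLachlan, Quispel and Robidoux [5] obtain regular representations in the conservative and the definite case. Brooks and Maas [8] characterize the existence of a regular symmetric positive definite structure matrix, following a question in [9]. More recently, Karsai, Breiten, Ramme and Schulze [10] give sufficient conditions, such as monotonicity, and a general construction at noncritical points. They describe the singularities at the critical points as a difficult remaining problem. These points are equilibria of the system, and the linearized damping there is often only semidefinite, as in the circuit considered in [4].

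In this work, we determine the optimal regularity for smooth systems whose storage function has nondegenerate critical points. We make no assumption on the damping beyond passivity. Our contributions are threefold. First, we prove that a representation of class $C^{2,1}$ always exists, and we characterize when a smooth one exists with the given storage function. Second, we construct a polynomial passive system that has no representation of class $C^3$, whichever Hamiltonian is used. Third, we find the optimal worst-case rate of approximation by port-Hamiltonian models with a bounded $C^s$ norm. The corresponding lower bound applies to the model class of [4].

Our results resemble a theorem of Fefferman and Phong [11], by which smooth nonnegative functions are sums of squares of $C^{1,1}$ functions. That regularity is optimal because some nonnegative forms are not sums of squares [12]. This obstruction does not apply here, as we will see that a homogeneous dissipation rate always admits a smooth representation. Our counterexample instead exploits the failure of Euler's identity for a sum of forms of different degrees. This point of view is borrowed from Eisenbud and Mazur [13]. They asked, in an algebraic setting without sign constraints, whether a function that vanishes to second order on a set can be written as $\sum_i x_iv_i$ with every $v_i$ vanishing on that set. We use no results on their question.

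Section II collects notation, and Section III states the problem. Section IV proves the representation theorem, and Section V shows that it is optimal. Section VI treats approximation. An example is given in Section VII and conclusions in Section VIII. The appendix contains the proofs of three technical lemmas.

## II. Notation and preliminaries

We denote the Euclidean norm by $|\cdot|$, the induced matrix norm by $\|\cdot\|$, and the standard basis vectors by $e_i$. The gradient and Hessian of a function $H$ are $\partial H$ and $\partial^2H$, and the Jacobian of a map $v$ is $Dv$. We write $R\ge0$ if $R$ is symmetric positive semidefinite. Following [4], a square matrix $F$ is *nonnegative* if $F+F^\top\ge0$. We set
$$\Pi(z)=|z|^2I-zz^\top,$$
so that $\Pi(z)\ge0$ and $\Pi(z)z=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Smooth maps

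Smooth means $C^\infty$. A map is of class $C^{j,1}$ if its derivatives of order $j$ exist and are locally Lipschitz. The norm $\|F\|_{C^j(K)}$ is the supremum over $K$ of the norms of all partial derivatives of order at most $j$.

We use two standard results, see, e.g., [14]. By *Hadamard's lemma*, a smooth map that vanishes at the origin is locally of the form $T(x)x$ with $T$ smooth, and a smooth function that vanishes where $x_1=0$ is a smooth multiple of $x_1$. The *splitting lemma* concerns a smooth function $d$ near a critical point at which $d=0$ and $\partial^2d\ge0$ has a kernel of dimension $k$. It provides smooth coordinates $(w,z)\in\mathbb R^{n-k}\times\mathbb R^k$, centered at that point, in which $d=|w|^2+d_0(z)$ with $d_0(z)=O(|z|^3)$.

### B. Positive semidefinite maps

If $R\ge0$, then $R^2\le\|R\|R$, hence
$$|Rx|^2\le\|R\|\,x^\top Rx. \tag{1}$$
If $R$ is of class $C^2$ and pointwise positive semidefinite on a ball centered at the origin, then Taylor's theorem gives
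$$\|R(x)\|\le\|R(x)+R(-x)\|\le2\|R(0)\|+C\|R\|_{C^2}|x|^2. \tag{2}$$

## III. Problem formulation

Consider a system
$$\dot x=f(x)+G(x)u,\qquad y=h(x), \tag{3}$$
on an open set $X\subset\mathbb R^n$, where $u,y\in\mathbb R^m$ and $f,G,h$ are smooth. We say that (3) is *passive* with *storage function* $H$ if $H$ is smooth and
$$d:=-\partial H^\top f\ge0,\qquad h=G^\top\partial H. \tag{4}$$
We call $d$ the *dissipation rate*. It is customary to require also that $H$ is bounded from below. Our positive results do not need this, and our counterexamples satisfy it. The function $H$ is a *Morse function* if $\partial^2H$ is invertible wherever $\partial H=0$.

A *port-Hamiltonian representation* of (3) consists of a $C^1$ function $H$ and a pointwise nonnegative map $F$ such that
$$f=-F\,\partial H,\qquad h=G^\top\partial H. \tag{5}$$
Writing $F=R-J$, with $R$ symmetric and $J$ skew-symmetric, gives the usual dissipation and interconnection matrices. The *class* of the representation is the differentiability class of $F$. Our problem is to find the best class that (4) guarantees.

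Where $\eta=\partial H$ is nonzero, one can take
$$F=\frac{\eta f^\top-f\eta^\top+dI}{|\eta|^2}, \tag{6}$$
which is a formula of the type used in [5]–[7]. It is generally discontinuous at the critical points of $H$, even for linear systems.

*Remark 1.* Some assumption on the critical points is necessary. The system $\dot x=-x+u$, $y=x^3$ is passive. Its output forces $\partial H=x^3$ in (5), so $F=x^{-2}$ is unbounded.

## IV. Representation theorem

In this section, we prove that a representation of class $C^{2,1}$ always exists. We first reduce the problem to a scalar identity in the variables that are not damped by the linearization. We then solve the reduced problem and characterize when it has a smooth solution.

### A. Reduction to the undamped variables

Suppose that (4) holds, and let $x^*$ be a nondegenerate critical point of $H$. Then $\eta=\partial H(x)$ is a system of coordinates near $x^*$. We work on a small ball in these coordinates and write $r(\eta)=-f(x)$, so that $d=\eta^\top r$.

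Since $d\ge0$ and $d(x^*)=0$, the splitting lemma gives
$$d=|w|^2+d_0(z),\qquad z\in\mathbb R^k,\qquad k=\dim\ker\partial^2d(x^*). \tag{7}$$
We call $d_0$ the *reduced dissipation rate*. It is nonnegative, so its cubic Taylor term vanishes and $d_0(z)=O(|z|^4)$. By Hadamard's lemma, $\operatorname{col}(w,z)=T(\eta)\eta$ for a smooth matrix-valued map $T$.

**Lemma 1.** *Let $R_0$ be a pointwise symmetric map on a fixed ball around $0\in\mathbb R^k$ such that $z^\top R_0(z)z=d_0(z)$. Suppose that $R_0$ is of class $C^j$ and $v(z)=R_0(z)z$ is of class $C^{j+1}$. Then, on a neighborhood of $x^*$, there is a map $F$ with $F\partial H=-f$ whose symmetric part is*
$$R=T^\top\operatorname{diag}(I,R_0(z))\,T, \tag{8}$$
*and which satisfies*
$$\|F\|_{C^j}\le C\left(1+\|R_0\|_{C^j}+\|v\|_{C^{j+1}}\right).$$
*The neighborhood and $C$ do not depend on $R_0$. If $R_0$ is of class $C^{2,1}$ and $v$ of class $C^{3,1}$, then $F$ is of class $C^{2,1}$. If $R_0$ is smooth, then so is $F$.*

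*Proof.* Define
$$\sigma(\eta)=R\eta-r=T^\top\operatorname{col}(w,v(z))-r.$$
This map has the regularity of $v$. By (7), we have $\eta^\top\sigma=0$, and differentiating gives $D\sigma(\eta)^\top\eta=-\sigma(\eta)$. Hence the skew-symmetric matrix
$$J(\eta)=\int_0^1\tau\left(D\sigma-D\sigma^\top\right)(\tau\eta)\,\mathrm d\tau$$
satisfies
$$J(\eta)\eta=\int_0^1\left(\tau D\sigma(\tau\eta)\eta+\sigma(\tau\eta)\right)\mathrm d\tau=\int_0^1\frac{\mathrm d}{\mathrm d\tau}\big(\tau\sigma(\tau\eta)\big)\,\mathrm d\tau=\sigma(\eta).$$
Thus $F=R-J$ satisfies $F\eta=r=-f$. The regularity statements and the bound follow from the formulas for $R$ and $J$. ∎

### B. Existence of a representation

We are left with finding $R_0\ge0$ such that $z^\top R_0z=d_0$. The obvious choice $d_0|z|^{-2}I$ is in general only of class $C^{1,1}$. We gain one derivative by using Euler's identity to remove the quartic term, and we then restore positivity by adding a multiple of $\Pi$.

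**Theorem 2.** *Suppose that the smooth system (3) is passive with a Morse storage function $H$. Then it has a port-Hamiltonian representation of class $C^{2,1}$ on $X$ with Hamiltonian $H$.*

*Proof.* For each $x$, the nonnegative matrices $F$ with $F\partial H(x)=-f(x)$ form a convex set. Local representations can therefore be combined by a smooth partition of unity. In view of (6), it suffices to work near a critical point.

If $k=0$, then Lemma 1 applies with an empty block $R_0$. Otherwise, define the smooth maps
$$S(z)=\frac14\int_0^1\partial^2d_0(\tau z)\,\mathrm d\tau,\qquad \rho(z)=d_0(z)-\frac14z^\top\partial d_0(z). \tag{9}$$
The matrix $S$ is symmetric, with $S(z)=O(|z|^2)$ and $S(z)z=\frac14\partial d_0(z)$. Euler's identity for the quartic Taylor term of $d_0$ gives $\rho(z)=O(|z|^5)$. Set
$$R_0(z)=S(z)+\frac{\rho(z)}{|z|^2}I+\lambda\Pi(z),\qquad R_0(0)=0. \tag{10}$$
Then $z^\top R_0z=d_0$ for every $\lambda$.

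The sum of the first two terms in (10) is $O(|z|^2)$. When this sum is applied to $z$, the component orthogonal to $z$ is that of $\frac14\partial d_0$. By Lemma A.1, its squared norm is at most $C|z|^2d_0(z)$. Lemma A.2 with $\mu=0$ now shows that $R_0\ge0$ near the origin if $\lambda$ is large enough.

For $z\ne0$, the derivatives of order $j$ of $\rho|z|^{-2}$ are $O(|z|^{3-j})$, and those of $\rho|z|^{-2}z$ are $O(|z|^{4-j})$. Consequently, $R_0$ is of class $C^{2,1}$ and $R_0(z)z$ is of class $C^{3,1}$. Lemma 1 yields a map $F$ of class $C^{2,1}$, which is pointwise nonnegative by (8). ∎

### C. Smooth representations

Only the middle term of (10) can fail to be smooth. The next theorem states exactly when such a term can be avoided.

**Theorem 3.** *Under the assumptions of Theorem 2, a smooth representation with Hamiltonian $H$ exists if and only if, for each critical point $x^*$ of $H$, there is a smooth map $v$ near $0\in\mathbb R^k$ such that*
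$$z^\top v(z)=d_0(z),\qquad |v(z)|^2\le C|z|^2d_0(z). \tag{11}$$
*This condition holds at $x^*$ in each of the following cases:*

1. *$d=\xi^\top\partial d$ near $x^*$ for a smooth vector field $\xi$ with $\xi(x^*)=0$, as happens when $d$ is weighted homogeneous with positive weights;*
2. *$\dim\ker\partial^2d(x^*)\le2$.*

*In particular, a smooth representation exists whenever $n\le2$.*

*Proof.* Suppose that $F$ is a smooth representation with symmetric part $R$. On the set $w=0$, write $\eta=N(z)z$ with $N$ smooth. Then $R_0=N^\top RN\ge0$ satisfies $z^\top R_0z=d_0=O(|z|^4)$, hence $R_0(0)=0$. By (1) and (2), the map $v=R_0z$ satisfies (11).

Conversely, suppose that (11) holds. Then $v=O(|z|^3)$, so $v=\sum_{i,j}z_iz_jg_{ij}(z)$ for smooth vector-valued maps $g_{ij}$ that vanish at the origin. We use the symmetrization formula familiar from Christoffel symbols, which also appears in [8]:
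$$S=\frac12\sum_{i,j}\Big[z_i(g_{ij}e_j^\top+e_jg_{ij}^\top)+z_j(g_{ij}e_i^\top+e_ig_{ij}^\top)-(g_{ij}^\top z)(e_ie_j^\top+e_je_i^\top)\Big].$$
This map is smooth and symmetric, with $S=O(|z|^2)$ and $Sz=v$. By Lemma A.2, $R_0=S+\lambda\Pi\ge0$ for large $\lambda$. Lemma 1 and a partition of unity give a smooth representation.

In case 1, restricting to $w=0$ and using Hadamard's lemma gives $d_0=(\Xi(z)z)^\top\partial d_0$ with $\Xi$ smooth. By Lemma A.1, the map $v=\Xi^\top\partial d_0$ satisfies (11).

In case 2, there is nothing to prove if $k=0$. If $k=1$, or if $d_0$ vanishes to infinite order, then $v=d_0z/|z|^2$ is smooth and satisfies (11). It remains to consider $k=2$ with $d_0$ of finite order $\nu\ge4$, which is necessarily even. After a rotation, the leading Taylor form of $d_0$ is positive at $(0,\pm1)$. Then
$$\omega(z_2)=\frac{d_0(0,z_2)}{z_2\,\partial_2d_0(0,z_2)}$$
extends smoothly to $z_2=0$. Define
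$$v_2=\omega(z_2)\,\partial_2d_0,\qquad v_1=\frac{d_0-z_2v_2}{z_1}.$$
The numerator of $v_1$ vanishes where $z_1=0$. Hence $v_1$ is smooth, $v_1=O(|z|^{\nu-1})$, and $z^\top v=d_0$.

Lemma A.1 gives the required bound for $v_2$. In a sufficiently narrow cone $|z_1|\le c|z|$, we have $d_0\ge c|z|^\nu$. The bound for $v_1$ follows there because $2\nu-2\ge\nu+2$. Outside this cone, Lemma A.1 and $d_0=O(|z|^4)$ give
$$|v_1|\le C\left(d_0/|z|+|\partial d_0|\right)\le C|z|\sqrt{d_0}.$$
This proves (11). ∎

## V. Optimality of the regularity

In this section, we show that $C^{2,1}$ cannot be replaced by $C^3$ in Theorem 2. By (1), the vector $R(x)x$ must be small wherever the dissipation rate is small. We construct a dissipation rate that is very small along a curve, and whose symmetries determine the Taylor expansion of $R(x)x$ up to order four. These two requirements will be incompatible.

### A. Construction of the system

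Let $x=(a,b)\in\mathbb R^5\times\mathbb R^5$ and $H(x)=\frac12|x|^2$. Define
$$A=\sum_{i=1}^5a_i^2b_i^2,\qquad \delta=\frac{|a|^2-|b|^2}{2},\qquad p=\prod_{i=1}^5a_i,\qquad q=\prod_{i=1}^5b_i,$$
and
$$E=A+\delta^2-32(p+q). \tag{12}$$
Let $E_{\min}(\ell)$ be the minimum of $E$ on the sphere $H=\ell$. The following lemma is proved in Appendix B.

**Lemma 4.** *There are a function $\psi_*(\ell)=\ell^3+O(\ell^4)$ and a curve*
$$\gamma(\tau)=\left(4\tau^2+O(\tau^4),\,\tau,\tau,\tau,\tau;\ \ 2\tau+O(\tau^3),\,0,0,0,0\right), \tag{13}$$
*both analytic near zero, such that $E_{\min}(\ell)=-\psi_*(\ell)$ for small $\ell\ge0$, and $E+\psi_*(H)$ vanishes at $\gamma(\tau)$ for small $\tau\ge0$.*

Given a smooth function $\psi$ with $\psi(0)=0$, consider the system
$$\dot x=-r(x)+u,\qquad y=x, \tag{14}$$
where
$$r=\frac14\,\partial(A+\delta^2)-\frac{32}5\,\partial(p+q)+\frac{\psi(H)}{2H}\,x.$$
It describes ten unit capacitors connected to a nonlinear resistive multiport. By Euler's identity, its dissipation rate is
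$$d=x^\top r=E+\psi(H). \tag{15}$$
Thus, (14) is passive with storage function $H$ whenever $\psi\ge-E_{\min}$. We use two choices of $\psi$.

- The system $\Sigma_{\rm pol}$ has $\psi(\ell)=\ell^3+\kappa\ell^4$, where $\kappa$ is so large that $\psi(\ell)>-E_{\min}(\ell)$ for all $\ell>0$. Such a $\kappa$ exists by Lemma 4 for small $\ell$, and by the bound $-E_{\min}(\ell)\le C\ell^{5/2}$ for the remaining $\ell$. Here $r$ is a polynomial of degree seven, $d>0$ away from the origin, and $d(\gamma(\tau))=O(\tau^8)$.
- The system $\Sigma_*$ has $\psi=\psi_*$ near zero, joined to the previous choice by a smooth cutoff. It is smooth and passive, and $d(\gamma(\tau))=0$ for small $\tau\ge0$.

### B. The obstruction

Let $\Gamma$ be the finite orthogonal group generated by the following maps: changing the signs of two entries of $a$, changing the signs of two entries of $b$, applying the same permutation to $a$ and $b$, and exchanging $a$ and $b$. The functions $H$, $E$ and $d$ are invariant under $\Gamma$. A vector field $v$ is *equivariant* if $v(gx)=gv(x)$ for all $g\in\Gamma$.

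**Lemma 5.** *Let $v$ be an equivariant polynomial vector field. There are constants $c_0,\dots,c_5$ such that its first component is*
$$v_1=c_0a_1+a_1\left(c_1a_1^2+c_2|a|^2+c_3b_1^2+c_4|b|^2\right)+c_5a_2a_3a_4a_5+O(|x|^5), \tag{16}$$
*and*
$$\begin{aligned}x^\top v={}&c_0|x|^2+c_1\sum_i(a_i^4+b_i^4)+c_2(|a|^4+|b|^4)\\&+2c_3A+2c_4|a|^2|b|^2+5c_5(p+q)+O(|x|^6).\end{aligned} \tag{17}$$
*If $x^\top v=E+O(|x|^6)$, then $v$ has no linear part and*
$$v_1(\gamma(\tau))=\tfrac85\tau^4+O(\tau^5). \tag{18}$$

*Proof.* Every monomial of $v_1$ transforms like $a_1$ under the sign changes. Its exponents in $a$ therefore have the parities $(1,0,0,0,0)$ or $(0,1,1,1,1)$, and its exponents in $b$ are all even or all odd. In degree at most four, this leaves only $a_1$, $a_1a_j^2$, $a_1b_j^2$ and $a_2a_3a_4a_5$. Invariance under the permutations that fix the index $1$ gives (16). The other components follow by permutation and exchange, which gives (17).

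The six polynomials in (17) are linearly independent. Comparison with (12) yields
$$c_0=c_1=0,\qquad c_2=\tfrac14,\qquad c_3=\tfrac12,\qquad c_4=-\tfrac14,\qquad c_5=-\tfrac{32}5. \tag{19}$$
On substituting (13) into (16), the coefficient of $\tau^4$ is $16(c_2+c_3+c_4)+c_5=8-\frac{32}5=\frac85$. ∎

**Theorem 6.** *The polynomial system $\Sigma_{\rm pol}$ is passive with storage function $\frac12|x|^2$, and its dissipation rate is positive away from the origin. It has no port-Hamiltonian representation of class $C^3$ on any neighborhood of the origin, for any choice of Hamiltonian.*

*Proof.* The first statement was shown above. Suppose that a representation of class $C^3$ exists on a ball around the origin. Since $G=I$ and $y=x$, the gradient of its Hamiltonian equals $x$. The symmetric part $R$ of $F$ is therefore of class $C^3$ and satisfies
$$R(x)\ge0,\qquad x^\top R(x)x=d(x). \tag{20}$$
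These properties are preserved when $R$ is replaced by its average
$$\frac1{|\Gamma|}\sum_{g\in\Gamma}g^\top R(gx)\,g. \tag{21}$$
We make this replacement, after which $R(x)x$ is equivariant.

Let $P$ be the Taylor polynomial of $R$ of degree three, and let $v=P(x)x$. Then $v$ is equivariant, and $x^\top v=E$ by (15) and (20). Lemma 5 gives $R(0)=0$ and
$$\big|R(\gamma(\tau))\gamma(\tau)\big|\ge\tfrac85\tau^4-o(\tau^4).$$
On the other hand, (2) gives $\|R(\gamma(\tau))\|=O(\tau^2)$. By (1) and (20),
$$\big|R(\gamma(\tau))\gamma(\tau)\big|^2\le C\tau^2\,d(\gamma(\tau))=O(\tau^{10}).$$
These estimates contradict each other as $\tau\to0$. ∎

*Remark 2.* The obstruction also occurs with a single port. Let $r$ be as in $\Sigma_{\rm pol}$, let $g(\zeta)=\operatorname{col}(\sin\zeta,\sin2\zeta,\dots,\sin10\zeta)$, and consider
$$\dot x=-r(x)+\zeta g(\zeta),\qquad \dot\zeta=-x^\top g(\zeta)+u,\qquad y=\zeta.$$
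This analytic system is passive with storage function $\frac12(|x|^2+\zeta^2)$. In any representation on all of $\mathbb R^{11}$, the output forces the Hamiltonian to be $\frac12\zeta^2+W(x)$. The dissipation inequality then reads
$$\zeta\,(\partial W(x)-x)^\top g(\zeta)\le\partial W(x)^\top r(x).$$
The left side is unbounded from above in $\zeta$ unless $\partial W(x)=x$. Hence the upper left block of $R(x,0)$ satisfies (20), which we have shown to be impossible in class $C^3$.

## VI. Approximation by smooth models

In identification, the model only needs to approximate the system, and its complexity is controlled by a norm. In this section, we determine the optimal relation between the two.

A *port-Hamiltonian model* is a triple $(F,\tilde H,\tilde G)$, where $F$ is pointwise nonnegative and $\tilde H$ is of class $C^1$. Its *error* with respect to (3) on a compact set $K$ is
$$\varepsilon=\sup_K\max\left\{|f+F\partial\tilde H|,\ \|G-\tilde G\|,\ |h-\tilde G^\top\partial\tilde H|\right\}.$$

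**Theorem 7.** *Let $s\ge4$ be an integer.*

1. *Suppose that the smooth system (3) is passive with a Morse storage function $H$, and let $K\subset X$ be compact. There is a constant $C$ such that, for all sufficiently large $M$, some smooth port-Hamiltonian model $(F,H,G)$ with $\|F\|_{C^s(K)}\le M$ has error*
$$\varepsilon\le C\,M^{-\frac{s+2}{s-3}}.$$
2. *Let $K$ be the closed unit ball of $\mathbb R^{10}$. There is $c>0$ such that, for all $M\ge1$, every port-Hamiltonian model with $F$ of class $C^s$ and $\|F\|_{C^s(K)}\le M$ has error*
$$\varepsilon\ge c\,M^{-\frac{s+2}{s-3}}$$
*with respect to $\Sigma_*$.*

*Proof of 1.* The set $K$ contains finitely many critical points. Using (6) and a fixed partition of unity, it suffices to work near one of them, and we may assume $k\ge1$.

Let $S$ and $\rho$ be as in (9). By Taylor's formula, $\rho=z^\top V(z)z$, where $V$ is smooth, symmetric and $O(|z|^3)$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals one for $|z|\le\frac12$ and zero for $|z|\ge1$. For small $t>0$, let $\chi_t(z)=\chi(z/t)$ and define
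$$S_t=S+(1-\chi_t)\frac{\rho}{|z|^2}I+\chi_tV,\qquad \mu_t=t^{s+1}\chi_{2t}.$$
The map $S_t$ is smooth, $z^\top S_tz=d_0$, and $\|S_t(z)\|\le C|z|^2$. All constants in this part are independent of $t$.

Let $v_\perp$ be the component of $S_tz$ orthogonal to $z$. By Lemma A.1, and since $\chi_{2t}=1$ on the support of $\chi_t$,
$$|v_\perp|^2\le C|z|^2\left(d_0+\chi_tt^4|z|^2\right)\le Ct^{3-s}|z|^2\left(d_0+\mu_t|z|^2\right).$$
Lemma A.2 shows that $S_t+\lambda_t\Pi+\mu_tI\ge0$, where $\lambda_t$ is a sufficiently large constant multiple of $t^{3-s}$.

Set $R_0=S_t+\lambda_t\Pi$. The Leibniz rule gives
$$\|R_0\|_{C^s}+\|R_0(z)z\|_{C^{s+1}}+\|\mu_t\|_{C^s}\le Ct^{3-s}.$$
Apply Lemma 1 to $R_0$, and add $T^\top\operatorname{diag}(0,\mu_tI)T$ to the resulting map. We obtain a smooth, pointwise nonnegative map $F$ such that $\|F\|_{C^s}\le Ct^{3-s}$ and
$$|f+F\partial H|=\big|T^\top\operatorname{col}(0,\mu_tz)\big|\le Ct^{s+2}.$$
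Taking $t$ to be a sufficiently large constant multiple of $M^{-1/(s-3)}$ proves the claim.

*Proof of 2.* Let $\theta>0$ be a small constant, to be fixed below, and define $t$ by $Mt^{s-3}=\theta$. Then $t\le\theta^{1/(s-3)}$ is also small. Suppose that $\varepsilon\le t^{s+2}$, so that
$$M\varepsilon\le\theta t^5. \tag{22}$$
We derive a contradiction. All constants below are independent of $\theta$, $M$ and the model.

Let $\eta=\partial\tilde H(x)$, and let $R$ be the symmetric part of $F$. From $\|\tilde G-I\|\le\varepsilon\le\frac12$ and $|\tilde G^\top\eta-x|\le\varepsilon$, we get $|\eta-x|\le4\varepsilon$ on $K$. Moreover, $|F\eta-r|\le\varepsilon$. Hence $\eta^\top R\eta=d(x)+O(\varepsilon t)$ for $|x|\le3t$. On this ball, (22) therefore gives
$$x^\top Rx=d(x)+O(M\varepsilon t)=E(x)+O(t^6). \tag{23}$$
At the points of this ball where $d=0$, we also have
$$x^\top Rx\le2\eta^\top R\eta+2(x-\eta)^\top R(x-\eta)\le C\varepsilon t. \tag{24}$$
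We replace $R$ by its average (21). This preserves (23), (24) and the bound $\|R\|_{C^s(K)}\le CM$.

Let $P$ be the Taylor polynomial of $R$ of degree $s-1$, and let $v=P(x)x$. For $|x|\le3t$, we have
$$\|R-P\|\le CMt^s=C\theta t^3. \tag{25}$$
By (23) and (25), the polynomial $x^\top v-E$ is $O((\theta+t)t^5)$ on this ball. Its degree is at most $s+1$. After rescaling to the unit ball, equivalence of norms shows that its coefficients of degree $j$ are $O((\theta+t)t^{5-j})$. The constants in (17) therefore differ from the values (19) by $O(\theta+t)$, and $R(0)=c_0I=O(t^3)$. It follows from (13) and (16) that the Taylor coefficient of $\tau^4$ in $v_1(\gamma(\tau))$ is $\frac85+O(\theta+t)$. This exceeds one if $\theta$ is small.

The coefficients of $v$ are $O(M)$. On $[0,t]$, the function $v_1\circ\gamma$ thus differs from its Taylor polynomial of degree $s$ by $O(Mt^{s+1})=O(\theta t^4)$. By equivalence of norms again, that polynomial has modulus at least $ct^4$ somewhere on $[0,t]$. Using (25), we find a point $x=\gamma(\tau)$ with $0\le\tau\le t$ such that
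$$|R(x)x|\ge(c-C\theta)\,t^4.$$

At this point, $d(x)=0$ and $|x|\le3t$. By (2), we have $\|R(x)\|\le CMt^2$. Combining (1), (24) and (22) yields
$$|R(x)x|^2\le CMt^2\cdot\varepsilon t\le C\theta t^8.$$
The last two estimates are incompatible for a sufficiently small fixed $\theta$. Hence $\varepsilon>t^{s+2}=(\theta/M)^{(s+2)/(s-3)}$. ∎

We now apply these results to the model class of [4]. There, $F=\phi(\cdot)^*Q\phi(\cdot)$, where $\phi(x)$ is a bounded operator from $\mathbb R^n$ into a Hilbert space and $Q$ is a nonnegative Hilbert–Schmidt operator on that space.

**Corollary 8.** *If $\phi$ is of class $C^3$, then no model of this form represents $\Sigma_{\rm pol}$ exactly near the origin. If $\phi$ is of class $C^s$ with $s\ge4$, then every such model with error $\varepsilon$ with respect to $\Sigma_*$ on the unit ball satisfies*
$$1+\|Q\|_{\rm HS}\ge c\,\varepsilon^{-\frac{s-3}{s+2}}.$$

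*Proof.* The map $F$ is as regular as $\phi$, and $\|F\|_{C^s(K)}\le C\|Q\|_{\rm HS}$. The claims follow from Theorems 6 and 7. ∎

*Remark 3.* The Gaussian kernel has a smooth feature map. For this kernel, the norm of $Q$ needed to approximate $\Sigma_*$ therefore grows faster than $\varepsilon^{-\beta}$ for every $\beta<1$, although the system is smooth and its Hamiltonian is quadratic. This holds however the model is computed, and whichever kernels are used for the Hamiltonian and the input map.

## VII. Illustrative example

We illustrate the construction of Section IV with an example that also separates it from sums of squares. Consider the Choi–Lam form
$$d(x)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4,$$
which is nonnegative but not a sum of squares of quadratic forms [15]. The system
$$\dot x=-\tfrac14\partial d(x)+u,\qquad y=x,$$
is passive with storage function $\frac12|x|^2$ and dissipation rate $d$. Formula (6) gives a representation that is not of class $C^2$. In contrast, we have $\rho=0$ in (9), and (10) gives
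$$J=0,\qquad R(x)=\tfrac1{12}\,\partial^2d(x)+\lambda\Pi(x).$$
For large $\lambda$, this matrix is positive semidefinite near the origin, and hence everywhere by homogeneity. The system thus has a polynomial port-Hamiltonian representation.

However, no representation of this system has a dissipation matrix $L^*L$ with $L$ of class $C^1$, even if $L(x)$ maps into a Hilbert space. Indeed, $d(x)=\|L(x)x\|^2$ forces $L(0)=0$. Comparing terms of order four then gives $d(x)=\|(DL(0)x)x\|^2$, which is a sum of squares of quadratic forms. This excludes the models of [4] with a $C^1$ feature map, for which $L=(\frac12(Q+Q^*))^{1/2}\phi$.

The difficulty in this example is caused by the factorization, and it disappears under another parameterization of $R$. The difficulty in Theorem 6 persists under every parameterization of class $C^3$.

## VIII. Conclusion

We showed that every smooth passive system of the form (3) with a Morse storage function is port-Hamiltonian with structure matrices of class $C^{2,1}$, and that a polynomial system can fail to have structure matrices of class $C^3$. For the same class of systems, we proved that the optimal worst-case error under a $C^s$ norm bound $M$, with $s\ge4$, is of order $M^{-(s+2)/(s-3)}$. Smooth port-Hamiltonian structure is therefore a strictly stronger assumption than smooth passivity, even for quadratic storage.

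These results concern representations of the form (5), in which the resistive relation is linear in the gradient of the Hamiltonian. Smooth representations always exist for $n\le2$ and can fail to exist for $n=10$. The dimensions $3\le n\le9$ are not settled here.

## Appendix

### A. Two inequalities

The first lemma is a weighted form of Glaeser's inequality [16]. The second is a quantitative form of Finsler's lemma.

**Lemma A.1.** *If $d_0$ is smooth and nonnegative near the origin and $d_0(z)=O(|z|^4)$, then $|\partial d_0(z)|^2\le C|z|^2d_0(z)$ near the origin.*

*Proof.* There is $L>0$ such that, for small $z\ne0$, we have $|\partial d_0(z)|\le L|z|^3$ and $\|\partial^2d_0(z')\|\le L|z|^2$ whenever $|z'|\le2|z|$. The step $\Delta=-\partial d_0(z)/(L|z|^2)$ satisfies $|\Delta|\le|z|$. Taylor's theorem gives
$$0\le d_0(z+\Delta)\le d_0(z)-\frac{|\partial d_0(z)|^2}{2L|z|^2},$$
which proves the claim. ∎

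**Lemma A.2.** *Let $z\ne0$ and $\mu\ge0$, and let $S$ be symmetric with $\|S\|\le C_0|z|^2$. Denote by $v_\perp$ the component of $Sz$ orthogonal to $z$. If $\lambda>C_0$ and*
$$|v_\perp|^2\le(\lambda-C_0)|z|^2\left(z^\top Sz+\mu|z|^2\right),$$
*then $S+\mu I+\lambda\Pi(z)\ge0$.*

*Proof.* Write an arbitrary vector as $\alpha z+b$ with $b\perp z$. The quadratic form of $S+\mu I+\lambda\Pi(z)$ at this vector is at least
$$\alpha^2\left(z^\top Sz+\mu|z|^2\right)-2|\alpha|\,|b|\,|v_\perp|+(\lambda-C_0)|z|^2|b|^2.$$
By assumption, this quadratic form in $(|\alpha|,|b|)$ has nonnegative diagonal entries and nonnegative determinant. ∎

### B. Proof of Lemma 4

We first minimize $E$ over points of the form
$$x=(\alpha,\tau,\tau,\tau,\tau;\ \beta,0,0,0,0),\qquad \tau,\beta\ge0,\quad H(x)=\ell,\quad 0\le\alpha\le2560\,\ell. \tag{26}$$
At such a point, $\beta^2=\ell-\delta$ and $4\tau^2=\ell+\delta-\alpha^2$. Hence
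$$E=\alpha^2(\ell-\delta)+\delta^2-2\alpha(\ell+\delta-\alpha^2)^2.$$
For small $\ell$, this is a strictly convex quadratic in $\delta$, with minimizer
$$\delta=\frac{\alpha^2+4\alpha(\ell-\alpha^2)}{2(1-2\alpha)}.$$
Writing $\alpha=\ell\xi$, its minimum is $\ell^3W(\xi,\ell)$, where
$$W(\xi,\ell)=\xi^2-2\xi(1-\ell\xi^2)^2-\ell\,\frac{\left(\xi^2+4\xi(1-\ell\xi^2)\right)^2}{4(1-2\ell\xi)}.$$
Since $W(\xi,0)=\xi^2-2\xi$, the function $W(\cdot,\ell)$ is strictly convex on $[0,2560]$ for small $\ell$. By the implicit function theorem, its minimizer $\xi(\ell)=1+O(\ell)$ is analytic. Define
$$\psi_*(\ell)=-\ell^3W(\xi(\ell),\ell)=\ell^3+O(\ell^4).$$

The minimizing values satisfy $\alpha=\ell+O(\ell^2)$ and $\delta=O(\ell^2)$. The corresponding values of $4\tau^2$ and $\beta^2$ are analytic in $\ell$ and equal to $\ell+O(\ell^2)$, so they define a real point of the form (26). Solving for $\ell$ as an analytic function of $\tau^2$ gives the curve (13). We conclude that the minimum of $E$ over the points (26) equals $-\psi_*(\ell)$ and is attained on $\gamma$.

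It remains to show that the minimum over the whole sphere $H=\ell$ is attained at a point of the form (26). Let $x=(a,b)$ be a minimizer, with $\ell>0$ small. Then $E(x)\le-\psi_*(\ell)\le-\frac12\ell^3$. After exchanging $a$ and $b$ if necessary, we have $p\ge q$, and therefore
$$A+\delta^2+\tfrac12\ell^3\le64p. \tag{27}$$
All entries of $x$ are at most $\sqrt{2\ell}$ in modulus. Hence (27) gives $\delta=O(\ell^{5/4})$, and so $|b|^2\ge\ell/2$. After a permutation, $b_1^2\ge\ell/10$. Using (27) again,
$$\frac{\ell}{10}\,a_1^2\le A\le64p\le64|a_1|(2\ell)^2,$$
so that $|a_1|\le2560\,\ell$. Since (27) also gives $p\ge\ell^3/128$, we obtain $|a_2a_3a_4a_5|\ge c\ell^2$. Consequently, $a_j^2\ge c\ell$ for $j=2,\dots,5$.

Now replace $b$ by $(|b|,0,0,0,0)$. This leaves $H$, $\delta$ and $p$ unchanged, and it decreases $A$ by
$$\sum_{j\ge2}b_j^2(a_j^2-a_1^2)\ge c\ell\sum_{j\ge2}b_j^2.$$
It also removes the term $-32q$, whose modulus is at most $C\ell^{3/2}\sum_{j\ge2}b_j^2$. For small $\ell$, the value of $E$ therefore does not increase.

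Finally, replace $a$ by $(|a_1|,\tau,\tau,\tau,\tau)$, where $4\tau^2=\sum_{j\ge2}a_j^2$. This leaves $H$, $A$, $\delta$ and $q=0$ unchanged. By the inequality of arithmetic and geometric means, it does not decrease $p$. The resulting point is a minimizer of the form (26), so $E_{\min}(\ell)=-\psi_*(\ell)$. ∎
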